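# Virtual Statistics at the Canonical Monte Carlo Rate for Order-Driven Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Virtual performance is the distribution of a simulation output conditional on an arrival at a specified time. Because this event has probability zero, general-purpose estimators smooth over nearby arrivals. We show that smoothing is unnecessary when the event trace is retained, the input densities are known, and the model logic depends on the past only through the order of events and its own earlier decisions. Our estimator moves a recorded arrival to the time of interest and reweights the edited trace. It has no tuning parameter and neither uses the logic nor reruns the simulation. Suppose the input densities are Lipschitz in total variation under time shifts, constant delays generate finitely many offsets, and the number of random delays has a finite second moment. Then the intensity-weighted integrated mean squared error from $n$ replications is $O(1/n)$, both for means of bounded outputs and for entire distribution functions. For means, the constant is minimax up to a factor depending only on the constant delays, and arrival times and outputs alone cannot give a worst-case error below order $n^{-2/3}$. For smooth inputs, no constant delays, and Poisson-dominated arrivals, a second estimator attains the optimal normalized error $(1+\sqrt N/\mu)/n$, where $N$ measures the number of random delays and $\mu$ bounds the expected number of arrivals.

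**Keywords:** simulation, statistical analysis • conditional Monte Carlo • queues: nonstationary • minimax estimation

## 1. Introduction

A main attraction of stochastic simulation is that $n$ replications estimate a mean with mean squared error (MSE) of order $1/n$, however complicated the system. Some natural questions about nonstationary systems appear to be exceptions. A traveler wants to know the delay at airport security for someone who arrives at 7:30 a.m. (Smith and Nelson 2015), but no replication contains an arrival at exactly 7:30.

Lin, Nelson, and Pei (2019) call such a quantity *virtual performance*. They advocate retaining sample paths so that it can be estimated afterward, at any time of interest, without rerunning the model. Their estimator averages the outputs of the $k$ nearest arrivals, with $k$ chosen by cross-validation. Their work leaves a basic question open. Is virtual performance intrinsically harder to estimate than an ordinary mean, or does the retained trace contain enough information to close the gap?

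We answer this question for *order-driven* simulations. In these models, decisions may depend arbitrarily on which events have happened and in what order, but not on the numerical values of random event times. Consequently, if we edit the time stamps of a trace without changing their order, we obtain another valid trace. Its likelihood relative to the original involves only the input densities. An arrival recorded at 7:31 can therefore be moved to 7:30 and reweighted, with no smoothing bias. The difficulty is to control the weights. Our results are as follows.

1. **The canonical rate holds for every logic.** Under the conditions in the abstract, one automatic estimator has weighted integrated MSE at most a constant over $n$ (Theorem 1). The constant is polynomial in the size of the model and otherwise independent of the logic. For a fixed set of constant delays, its order is optimal (Theorem 4a).
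2. **A square-root law governs large models.** Suppose the inputs are smooth, there are no constant delays, and the arrivals are dominated by a Poisson process with $\mu$ expected points. With about $N$ random delays per run, the minimax normalized error has order $(1+\sqrt N/\mu)/n$ once $n\ge N/\mu$ (Theorems 2 and 4b). Thus virtual performance costs no more than an ordinary mean precisely when $\mu$ is at least of order $\sqrt N$.
3. **One quantity determines the difficulty.** For any order-driven simulation and any time with positive finite arrival intensity, we identify the asymptotic minimax MSE over bounded outputs within a factor of four (Theorem 3).
4. **The trace is needed.** Over the class in Theorem 1, any estimator that sees only arrival times and outputs has worst-case error at least of order $n^{-2/3}$ (Theorem 5). This includes nearest neighbors with any choice of $k$.

Section 2 discusses earlier work, and Section 3 defines the model and the method. Sections 4 and 5 analyze the two estimators, and Section 6 proves the lower bounds. Section 7 treats standard errors and implementation, and Section 8 concludes.

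## 2. Issues in Conditioning on an Arrival Time

We consider what Lin et al. (2019) call *conditional* performance, which concerns naturally occurring arrivals rather than injected or phantom ones. The general-purpose estimators that we know of are smoothers: time buckets (Smith and Nelson 2015) and nearest neighbors (Lin and Nelson 2017, Lin et al. 2019). Special structure permits other approaches. Carter and Ignall (1975) compute the response to a hypothetical event from the system state, and Liu and Zhang (2025) condition on the queue-length process.

Our device is conditional Monte Carlo, and its ingredients have a long history. Transforming each sample to satisfy a probability-zero condition and then reweighting it is the method of Trotter and Tukey (1956) and Wendel (1957). Lemma 1 is an instance of it. Hiding a single clock is standard in smoothed perturbation analysis (Fu and Hu 1997). The law of the event times given the event sequence is used by Fox and Glynn (1990) and in stochastic state classes (see Dengler et al. 2024). Sutton and Jordan (2011) resample event times in queueing networks one at a time.

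Integration by parts gives kernel-free conditional expectations for diffusions (Fournié et al. 2001, Bouchard et al. 2004, Krishnamurthy and Snow 2026). The proof of Theorem 2 borrows the localization idea from that literature, together with the deformation of jump times of Carlen and Pardoux (1990).

The closest result is due to L'Ecuyer et al. (2022), who build on Asmussen (2018). They obtain density estimators with integrated MSE $O(1/n)$, provided the analyst finds a conditioning under which the conditional density has a square-integrable upper bound. They regard that choice as problem dependent. Our contribution is a choice that works for a whole class of models, with variance bounds and matching lower bounds.

The obstacle is the order of events. If moving an arrival changes the order, the trace does not reveal what would have happened next. If the order is preserved, the move is confined to an interval that may be very short, and the weight is large. Even for a Poisson stream, the largest weight has infinite variance, so the condition of L'Ecuyer et al. fails for our conditioning. There are also exponentially many possible orders, among which the logic can steer. We charge large weights to near ties between due times, whose expected number can be bounded for every logic. This count is in the spirit of smoothed analysis (Beier and Vöcking 2006).

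## 3. Problem and Method

### 3.1. Order-Driven Simulations

A replication keeps a calendar of entries, each with a due time. An *event* removes all entries with the smallest due time. At time zero and at each event, the model makes a *decision* from a countable set. A decision may declare the current event an arrival, record discrete data, cancel entries, and create finitely many new ones. The run ends when a decision leaves the calendar empty, which we assume happens almost surely.

A new entry is either a *timer*, due after a positive constant delay named in the decision, or a *clock*, whose due time is random. Let $X_r$ be the due time of the $r$th clock created, let $R$ be the number of clocks, and set $X_0=0$. Let $\mathcal F_r$ be the history just before $X_r$ is drawn, or the entire history if $R<r$. The decision assigns the clock a class $c_r$. Given $\mathcal F_r$, the variable $X_r$ has a known density $f_{c_r}(\cdot\mid X_1,\dots,X_{r-1})$, concentrated after the current time. We write $f_c(x)$ for $f_c(x_r\mid x_1,\dots,x_{r-1})$.

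The *skeleton* $S$ lists the decisions and the entries removed at each event. The simulation is *order driven* if the conditional law of each decision, given the entire past, depends only on the skeleton so far. This law is the *logic*. It is otherwise arbitrary and need not be known. The retained *trace* is $(S,X)$, where $X=(X_1,\dots,X_R)$ includes canceled clocks.

The class contains the finite-horizon generalized semi-Markov processes (Glynn 1989) that have countably many states, unit speeds, and clocks that are constant or have densities. It allows overtaking, priorities, blocking, abandonment, breakdowns, and staffing schedules. It excludes rules that inspect clock values, such as shortest remaining processing time.

Every due time has the form $X_r+d$, where the *anchor* $r$ and the *offset* $d$ can be read from the skeleton. Entries with anchor zero are *scheduled*. We assume that arrivals have nonzero anchors, since scheduled arrivals can be observed directly.

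**Assumption 1.** *The offsets of entries with nonzero anchors lie in a fixed set $\mathcal D\ni0$ of size $D<\infty$. The scheduled times lie in a set $\mathcal G\ni0$ of at most $G$ points, which is fixed by the first decision. Also, $\mathrm E[R^2]<\infty$.*

Both sets are finite if the model has finitely many constant delays and a finite horizon. If all timers are scheduled, then $D=1$.

**Assumption 2.** *Each $f_c$ is a density in $x_r$ for all real $x_1,\dots,x_{r-1}$. With $e_k$ denoting the $k$th unit vector,*
$$\int[f_c(x)-f_c(x-\epsilon e_k)]^+\,dx_r\le L\epsilon\qquad\text{for all }k\le r\text{ and }\epsilon>0 .$$

A delay with a unimodal density bounded by $L$ satisfies Assumption 2. So does the next point of a nonstationary Poisson process, with $L$ equal to the supremum of the rate plus its total variation. Time-varying phase-type inputs can be represented by recording phase completions as events. Jumps in densities and rates are allowed.

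We consider only skeletons of positive probability. Entries with different anchors tie with probability zero, so multiplying the successive conditional laws gives
$$\Pr\{S=s,\ X\in dx\}=\pi(s)\,g_s(x)\,dx,\qquad g_s(x)=1\{x\in\mathcal P_s\}\prod_r f_{c_r}(x).\tag{1}$$
Here $\pi(s)$ is the product of the logic's decision probabilities. The set $\mathcal P_s$ requires each clock to be due after its creation, and the entries removed at each event to be due before those that remain. It is defined by finitely many inequalities
$$x_r+d>x_{r'}+d',\tag{2}$$
and on it the events occur in the order listed in $s$. The function $g_s$ is known, although $\pi(s)$ is not.

### 3.2. Virtual Performance and Editing Rules

Arrival $i$ has time $t_i$, anchor $r(i)$, and output $Y_i=y_i(S,X)$, where $y_i$ is a known measurable function. For example, a sojourn time is the difference of two time stamps. For bounded outputs, define
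$$m(\tau)=\sum_s\pi(s)\sum_i\int_{\{t_i=\tau\}}y_i(s,x)\,g_s(x)\,dx,\tag{3}$$
where the integral is over the coordinates other than $x_{r(i)}$. Taking $y_i\equiv1$ gives the arrival intensity $\lambda(\tau)$. By Fubini's theorem, $\int h\,m=\mathrm E\sum_i h(t_i)Y_i$ for every measurable $h$ bounded by one, provided the expected number of arrivals is finite.

When $0<\lambda(\tau)<\infty$, the mean virtual performance of Lin et al. (2019) is $v(\tau)=m(\tau)/\lambda(\tau)$. Replacing any real output $Y_i$ by $1\{Y_i\le y\}$ gives its virtual distribution function $F_\tau(y)$.

An *editing rule* computes from one trace a weight $w_i(\tau)\ge0$ and an edited output $Y_i(\tau)$ for each arrival. The edited output is $y_i$ evaluated on an edited trace. Set
$$W(\tau)=\sum_i w_i(\tau),\qquad U(\tau)=\sum_i w_i(\tau)Y_i(\tau).$$
The rule is *exact at* $\tau$ if $\mathrm E\,U(\tau)=m(\tau)$ for every bounded choice of outputs. In particular, $\mathrm E\,W(\tau)=\lambda(\tau)$. From $n$ independent replications we form
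$$\hat v(\tau)=\frac{\sum_{j=1}^nU_j(\tau)}{\sum_{j=1}^nW_j(\tau)},$$
with $0/0=0$. The same formula with indicator outputs defines $\hat F_\tau$.

Our first rule changes one coordinate of $X$. Define the probability density
$$q_r(u)=\frac{g_S(X+ue_r)}{\int g_S(X+u'e_r)\,du'}.$$
The **slide rule** is
$$w_i(\tau)=q_{r(i)}(\tau-t_i),\qquad Y_i(\tau)=y_i\big(S,\,X+(\tau-t_i)e_{r(i)}\big).$$
For a lone homogeneous Poisson stream, $w_i$ is the uniform density on $(t_{i-1},t_{i+1})$. The length of this interval is gamma distributed with shape two, which gives the infinite variance mentioned in Section 2.

## 4. Properties of the Slide Estimator

We first record why editing is exact and why only the second moment of $W$ matters.

**Lemma 1.** *Let the random vector $Z$ have density $p$, and let $e$ be a vector whose $r$th coordinate is one. Put $q(u)=p(Z+ue)/\int p(Z+u'e)\,du'$. Let $B$ be the union of the lines parallel to $e$ on which $p$ has a positive finite integral. For every measurable $H\ge0$ and every real $y$,*
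$$\mathrm E\big[q(y-Z_r)\,H(Z+(y-Z_r)e)\big]=\int_{\{z_r=y\}\cap B}p(z)H(z)\,dz.\tag{4}$$
*For almost every $y$, the restriction to $B$ can be dropped, simultaneously for all $H$. Moreover,*
$$\mathrm E\int q(u)H(Z+ue)\,du=\mathrm E\,H(Z).\tag{5}$$

**Proof.** Fubini's theorem gives $\int_{B^c}p=0$. Write each point as $z+ue$ with $z_r=y$. This change of variables has Jacobian one, so the left side of (4) equals
$$\int_{\{z_r=y\}\cap B}\int p(z+ue)\,\frac{p(z)H(z)}{\int p(z+u'e)\,du'}\,du\,dz,$$
which is the right side. Because $\int_{B^c}p=0$, the omitted part of the hyperplane carries no mass for almost every $y$. Integrating (4) over $y$ gives (5). □

**Lemma 2.** *Suppose a rule is exact at $\tau$ and $0<\lambda(\tau)<\infty$. For outputs bounded by one,*
$$\lambda(\tau)^2\,\mathrm E[(\hat v(\tau)-v(\tau))^2]\le 4\,\mathrm E[W(\tau)^2]/n .$$
*For arbitrary real outputs,*
$$\lambda(\tau)^2\,\mathrm E\sup_y|\hat F_\tau(y)-F_\tau(y)|^2\le 25\,\mathrm E[W(\tau)^2]/n .$$

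**Proof.** Suppress $\tau$, assume $\mathrm E[W^2]<\infty$, and put $\delta^2=\mathrm E[W^2]/n$. With bars denoting sample means,
$$\lambda(\hat v-v)=(\bar U-m)-\hat v(\bar W-\lambda).$$
Since $|U|\le W$ and $|\hat v|\le1$, each term on the right has $L^2$ norm at most $\delta$. This proves the first claim.

For the second claim, use the same identity with indicator outputs. It suffices to show that $\sup_y|\bar U(y)-m(y)|$ has $L^2$ norm at most $4\delta$. Draw $Y_j'$ from the edited outputs of replication $j$, with probabilities proportional to the weights. Then $U_j(y)$ is the conditional mean of $W_j1\{Y_j'\le y\}$ given the traces. By Jensen's inequality and symmetrization, the norm is at most
$$2\,\Big\|\sup_y\Big|\frac1n\sum_j\varepsilon_jW_j1\{Y'_j\le y\}\Big|\Big\|_2,$$
where the $\varepsilon_j$ are independent random signs. Condition on the pairs $(W_j,Y_j')$ and sort them by $Y_j'$. Doob's $L^2$ maximal inequality bounds the displayed quantity by $4\delta$. □

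The next lemma is the main step. Here $\|\cdot\|_\infty$ denotes the essential supremum.

**Lemma 3.** *Under Assumptions 1 and 2, for every logic,*
$$\mathrm E\sum_{r=1}^R\|q_r\|_\infty\le 2D^2L\,\mathrm E[R(R+G)].$$

**Proof.** For any integrable $g\ge0$,
$$\int_{y-\epsilon}^yg(u)\,du=\int_{-\infty}^y[g(u)-g(u-\epsilon)]\,du\le\int[g(u)-g(u-\epsilon)]^+du.\tag{6}$$
This has two consequences. First, by Assumption 2, given $\mathcal F_k$ the clock $X_k$ falls in any specified interval of length $\epsilon$ with probability at most $L\epsilon$. Second, by Lebesgue's differentiation theorem, along any sequence $\epsilon\downarrow0$,
$$\|q_r\|_\infty\le\liminf\ \epsilon^{-1}\int[q_r(u)-q_r(u-\epsilon)]^+du .$$

Define $\Delta_r(x)=[1-g_S(x-\epsilon e_r)/g_S(x)]^+$ where $g_S(x)>0$, and zero elsewhere. The last integral equals $\int q_r(u)\Delta_r(X+ue_r)\,du$. Apply (5) conditionally on $S$, and then Fatou's lemma, to obtain
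$$\mathrm E\sum_{r=1}^R\|q_r\|_\infty\le\liminf\ \epsilon^{-1}\,\mathrm E\sum_{r=1}^R\Delta_r(X).\tag{7}$$

For nonnegative numbers $\rho_k$, we have $[1-\prod\rho_k]^+\le\sum[1-\rho_k]^+$. The product form (1) therefore gives
$$\sum_{r=1}^R\Delta_r(X)\le\sum_{k=1}^R\sum_{r=1}^k\Big[1-\frac{f_{c_k}(X-\epsilon e_r)}{f_{c_k}(X)}\Big]^++\sum_{r=1}^R1\{X-\epsilon e_r\notin\mathcal P_S\}.\tag{8}$$
The event $\{k\le R\}$ belongs to $\mathcal F_k$. Given $\mathcal F_k$, each term of the double sum with index $k$ has mean at most $L\epsilon$, by Assumption 2. The double sum thus has mean at most $L\epsilon\,\mathrm E[R(R+1)/2]$.

For the last sum in (8), recall that $X\in\mathcal P_S$. If $X-\epsilon e_r\notin\mathcal P_S$, then some inequality (2) with $r'\ne r$ satisfies
$$0<X_r+d-X_{r'}-d'\le\epsilon.\tag{9}$$
Here $d\in\mathcal D$, while $d'\in\mathcal D$ if $r'\ge1$ and $d'\in\mathcal G$ if $r'=0$. We count *all* such quadruples $(r,d,r',d')$ that satisfy (9), whether or not the skeleton uses them. This removes the dependence on later decisions.

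At most $DG+2(k-1)D^2$ candidate quadruples have $\max(r,r')=k$. Each satisfies (9) only if $X_k$ lies in an interval of length $\epsilon$ determined by $\mathcal F_k$. The last sum in (8) therefore has mean at most
$$L\epsilon\,\mathrm E\sum_{k=1}^R[DG+2(k-1)D^2]=L\epsilon\,\mathrm E[DGR+D^2R(R-1)].$$
The two bounds total at most $2D^2L\epsilon\,\mathrm E[R(R+G)]$. Substitution in (7) completes the proof. □

**Theorem 1.** *Consider any order-driven simulation satisfying Assumptions 1 and 2, and put $\Gamma=4D^4L\,\mathrm E[R(R+G)]$. The slide rule is exact at almost every $\tau$, and $\int\mathrm E[W(\tau)^2]\,d\tau\le\Gamma$. Hence, for every $n\ge1$ and all outputs bounded by one,*
$$\int\lambda(\tau)^2\,\mathrm E[(\hat v(\tau)-v(\tau))^2]\,d\tau\le\frac{4\Gamma}{n}.$$
*For arbitrary real outputs,*
$$\int\lambda(\tau)^2\,\mathrm E\sup_y|\hat F_\tau(y)-F_\tau(y)|^2\,d\tau\le\frac{25\Gamma}{n}.$$

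**Proof.** Condition on $S=s$ and apply (4) with $e=e_{r(i)}$. Summing over the countably many pairs $(s,i)$ gives (3) for almost every $\tau$. This proves exactness.

Next, we show that at most $2D$ weights are nonzero at any $\tau$. Suppose $w_i(\tau)>0$ and $t_i\ge\tau$. Consider the first event at or after $\tau$. If its anchor were not $r(i)$, it would precede arrival $i$ and would stay fixed during the slide. Moving arrival $i$ to $\tau$ would then violate their order, forcing $w_i(\tau)=0$. Hence its anchor is $r(i)$. Similarly, if $w_i(\tau)>0$ and $t_i<\tau$, then $r(i)$ is the anchor of the last event before $\tau$. At most two anchors contribute, and each has at most $D$ events.

Since $\int q_r^2\le\|q_r\|_\infty$, it follows that
$$\int W(\tau)^2\,d\tau\le2D\sum_i\int w_i(\tau)^2\,d\tau\le2D^2\sum_{r=1}^R\|q_r\|_\infty .$$
Lemma 3 bounds the mean of the right side by $\Gamma$. Finally, $\int\lambda\le D\,\mathrm E[R]<\infty$, so Lemma 2 applies at almost every $\tau$ with $\lambda(\tau)>0$. □

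**Remark 1.** Lemma 3 also makes the density estimator of L'Ecuyer et al. (2022) automatic for this class. Let $Q$ be the time between two events that are identified by the skeleton and have different anchors. If $r$ is the larger anchor, then $Q$ depends on $X_r$ with slope $\pm1$. By Lemma 1, $q_r(\pm(y-Q))$ is unbiased for the density of $Q$ at almost every $y$. By Lemma 3, its average over $n$ replications has integrated MSE at most $2D^2L\,\mathrm E[R(R+G)]/n$.

## 5. Properties of the Warp Estimator

The slide rule cannot move an arrival past an unrelated event, which is wasteful in a busy model. With smooth inputs, we can move all events together.

Fix $0\le a<b<\infty$. For $t\in(a,b)$, define
$$\theta(t)=\log\frac{t-a}{b-t},\qquad\psi(t)=\frac1{\theta'(t)}=\frac{(t-a)(b-t)}{b-a},\qquad\phi_u(t)=\theta^{-1}(\theta(t)+u).$$
Outside $(a,b)$, set $\psi(t)=0$, $\phi_u(t)=t$, and $\phi_u'(t)=1$. Each $\phi_u$ is increasing, and $\phi_u\circ\phi_{u'}=\phi_{u+u'}$. We apply $\phi_u$ to vectors coordinatewise. For a class $c$ used by clock $r$, put
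$$\ell_c(u,x)=f_c(\phi_ux)\,\phi_u'(x_r).$$

**Assumption 3.** *We have $D=1$, and no scheduled time lies in $(a,b)$. Whenever $f_c(x)>0$, the function $\ell_c(\cdot,x)$ is positive and continuously differentiable. For some $I\ge1$, the scores $\xi_r=\partial_u\log\ell_{c_r}(0,X)$ satisfy $\mathrm E[\xi_r\mid\mathcal F_r]=0$ and $\mathrm E[\xi_r^4\mid\mathcal F_r]\le I^4$ on $\{r\le R\}$.*

The constant $I$ does not grow with the speed of the clocks, as two examples show.

First, suppose a clock starts at $\beta$ and its delay $Z=X_r-\beta$ has a positive, continuously differentiable density $f$ on $(0,\infty)$. Then
$$\xi_r=\psi'(X_r)+[\psi(X_r)-\psi(\beta)]\,f'(Z)/f(Z).$$
Since $|\psi'|\le1$, we may take $I=\|1+|Zf'(Z)/f(Z)|\|_4$ whenever this is finite. The mean is then zero because $\xi_rf$ is the derivative of $[\psi(x)-\psi(\beta)]f(x-\beta)$. This covers gamma, Weibull, and lognormal delays, with $I$ independent of scale.

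Second, suppose a Poisson clock has a rate $\nu$ that is positive and affine on $(a,b)$. Put $\chi=(\psi\nu)'/\nu$ there and $\chi=0$ elsewhere, so that $|\chi|\le2$. Then $\xi_r=\chi(X_r)-\int_\beta^{X_r}\chi\nu$ has mean zero and is bounded in absolute value by $2(1+\mathcal E)$, where $\mathcal E$ is a unit exponential variable. Thus $I=6$ suffices on each piece of a positive piecewise-linear rate.

Let $q$ be the probability density proportional to $\prod_r\ell_{c_r}(u,X)$. For $\tau,t_i\in(a,b)$, put $u_i=\theta(\tau)-\theta(t_i)$. The **warp rule** is
$$w_i(\tau)=q(u_i)/\psi(\tau),\qquad Y_i(\tau)=y_i(S,\phi_{u_i}X).$$
Arrivals outside $(a,b)$ receive weight zero. This resembles a kernel smoother, but each replication's likelihood supplies its own kernel.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold and $\mathrm E[R^2]\le N^2$, where $N\ge1$. Suppose also that the arrivals in $(a,b)$ can be realized as a subset of a homogeneous Poisson process with $\mu\ge1$ expected points in $(a,b)$. Then, at every $\tau\in(a,b)$, the warp rule is exact and $\mathrm E[W(\tau)^2]<\infty$. For a universal constant $C$, every $n\ge1$, and outputs bounded by one,*
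$$\frac1{\mu^2}\int_a^b\psi(\tau)\lambda(\tau)^2\,\mathrm E[(\hat v(\tau)-v(\tau))^2]\,d\tau\le\frac{CI^2}{n}\Big(1+\frac{\sqrt N}{\mu}\Big).\tag{10}$$
*For arbitrary real outputs, the same bound holds with $\sup_y|\hat F_\tau(y)-F_\tau(y)|^2$ as the squared error.*

By thinning, the Poisson condition holds when the conditional arrival intensity is at most $\mu/(b-a)$. If $\lambda\equiv\mu/(b-a)$, the left side of (10) is one sixth of a weighted average of the MSE.

**Proof.** Condition on $S=s$ and on the set $A$ of clocks due in $(a,b)$. If $A$ is empty, then $W=0$. Otherwise, use the coordinates $Z_r=\theta(X_r)$ for $r\in A$ and $Z_r=X_r$ for $r\notin A$. The warp becomes translation along $e=\sum_{r\in A}e_r$. It preserves $\mathcal P_s$, because it is increasing and fixes all scheduled times.

The density of $Z$ is proportional to $g_s(x)\prod_{r\in A}\psi(x_r)$. On $(a,b)$ we have $\phi_u'(t)=\psi(\phi_ut)/\psi(t)$, so $q$ is the density in Lemma 1. By Fubini's theorem, lines with an infinite integral form a null subset of each hyperplane $\{z_r=y\}$ with $r\in A$. By Assumption 3, the density vanishes identically on any line with a zero integral. The restriction to $B$ in (4) can therefore be dropped for every $y$.

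Take $r=r(i)$ and $y=\theta(\tau)$. Returning to the original coordinates produces a factor $\psi(\tau)$, which cancels the denominator of $w_i$. Summing over $A$, $s$, and $i$ proves exactness.

To bound the weights, let $\sigma(X)=\sum_{r\le R}\xi_r$ and $K=\lceil\sqrt N\rceil$. For martingale differences $\zeta_r$, Rosenthal's inequality (Hall and Heyde 1980, Theorem 2.12) states that
$$\mathrm E\Big(\sum\zeta_r\Big)^4\le C\Big\{\mathrm E\Big(\sum\mathrm E[\zeta_r^2\mid\mathcal F_r]\Big)^2+\sum\mathrm E\zeta_r^4\Big\}.$$
Apply it to finite sums of $\zeta_r=\xi_r1\{r\le R\}$ and use Fatou's lemma. With $C$ changing from line to line,
$$\|K+|\sigma|\|_4^2\le CI^2K^2.\tag{11}$$

The group property of $\phi_u$ gives $q'(u)=q(u)\sigma(\phi_uX)$. Hence, for every $y$,
$$q(y)\le\int_y^{y+1/K}[Kq(u)+|q'(u)|]\,du=\int_y^{y+1/K}q(u)\,[K+|\sigma(\phi_uX)|]\,du .$$
Let $M_\tau(X)$ count the arrivals with $\theta(\tau)<\theta(t_i)<\theta(\tau)+1/K$. Taking $y=u_i$ and summing over $i$ gives
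$$\psi(\tau)W(\tau)\le\int q(u)\,M_\tau(\phi_uX)\,[K+|\sigma(\phi_uX)|]\,du .$$
Jensen's inequality and (5) now yield
$$\psi(\tau)^2\,\mathrm E[W(\tau)^2]\le\mathrm E[M_\tau^2(K+|\sigma|)^2].\tag{12}$$
This is finite by (11), because $M_\tau$ is bounded by a Poisson variable.

Divide $(a,b)$ into $K$ equal bins. The dominating process has independent counts $\Pi_1,\dots,\Pi_K$ in them, each with mean $\eta=\mu/K$. Since $\psi\le b-a$, two arrivals whose $\theta$ values differ by less than $1/K$ lie in the same or adjacent bins. Therefore
$$\int_a^bM_\tau^2\,\frac{d\tau}{\psi(\tau)}=\sum_{i,i'}\Big[\frac1K-|\theta(t_i)-\theta(t_{i'})|\Big]^+\le\frac3K\sum_l\Pi_l^2 .$$
The Poisson moments give
$$\mathrm E\Big(\sum_l\Pi_l^2\Big)^2=\mu^2(1+\eta)^2+\mu(1+6\eta+4\eta^2)\le5\mu^2(1+\eta)^2 .$$
Integrate (12) against $d\tau/\psi(\tau)$, and apply the Cauchy–Schwarz inequality and (11). We obtain
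$$\int_a^b\psi(\tau)\,\mathrm E[W(\tau)^2]\,d\tau\le CI^2K\mu(1+\eta)=CI^2\mu(K+\mu).$$
Since $K\le2\sqrt N$, Lemma 2 completes the proof. □

## 6. Limits on Any Estimator

Given an order-driven simulation, a *completion* lets its last decision attach a random output $\pm1$ to each arrival. The joint law of these outputs may depend on the skeleton. Completions are order driven, and they leave $\lambda$ and the constants in our assumptions unchanged. Write $\mathcal C$ for the family of completions. In Lemma 4 and Theorems 3(b) and 4, an estimator $\tilde v$ may use all $n$ traces and everything about the model except the law of these outputs.

**Lemma 4.** *Assign each arrival a label $l$ from a countable set, as a function of the skeleton. Let $\lambda_l$ be the intensity of arrivals with label $l$, and let $p_l$ be the probability that a replication contains this label. Let $\rho$ be a $\sigma$-finite measure on time, with $\lambda<\infty$ almost everywhere under $\rho$. For every $\alpha>0$ and every estimator,*
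$$\sup_{\mathcal C}\int\lambda^2\,\mathrm E[(\tilde v-v)^2]\,d\rho\ \ge\ \frac{\alpha}{\alpha+1}\sum_l\frac{\int\lambda_l^2\,d\rho}{\alpha+np_l}.$$

**Proof.** Give independent priors to parameters $\gamma_l$, with $(1+\gamma_l)/2\sim\mathrm{Beta}(\alpha/2,\alpha/2)$. In each replication, toss one independent $\pm1$ coin with mean $\gamma_l$ for each label $l$ that is present. Give its value to all arrivals with that label. Then $\lambda v=\sum_l\gamma_l\lambda_l$, and the $\gamma_l$ remain independent given the data.

If label $l$ appears in $n_l$ replications, the expected posterior variance of $\gamma_l$ is $\alpha/[(\alpha+1)(\alpha+n_l)]$. The Bayes risk at $\tau$ is the sum of these variances weighted by $\lambda_l(\tau)^2$. Apply Jensen's inequality with $\mathrm E\,n_l=np_l$, integrate over $\tau$, and use the fact that the supremum is at least the Bayes risk. □

Let $\lambda(\tau\mid s)=\sum_i\int_{\{t_i=\tau\}}g_s\big/\int g_s$ be the arrival intensity given the skeleton. Its second moment measures how precisely the order of events determines when the arrivals occurred.

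**Theorem 3.** *Consider any order-driven simulation and any $\tau$ with $0<\lambda(\tau)<\infty$. Put $\kappa=\mathrm E[\lambda(\tau\mid S)^2]/\lambda(\tau)^2\in[1,\infty]$.*

*(a) For outputs bounded by one, there is an estimator that does not use the logic and has MSE at most $4\kappa/n$ at $\tau$.*

*(b) We have $\liminf_{n\to\infty}n\inf_{\tilde v}\sup_{\mathcal C}\mathrm E[(\tilde v(\tau)-v(\tau))^2]\ge\kappa$.*

*Thus the canonical rate is attainable at $\tau$, uniformly over completions, if and only if $\kappa<\infty$.*

**Proof.** For (a), take $W=\lambda(\tau\mid S)$ and $U=\sum_i\int_{\{t_i=\tau\}}y_ig_S\big/\int g_S$. By (1) and (3), we have $\mathrm EW=\lambda$, $\mathrm EU=m$, and $|U|\le W$. These are the only facts used for the first claim of Lemma 2.

For (b), label each arrival by the entire skeleton and let $\rho$ be a point mass at $\tau$. With $P_s=\Pr\{S=s\}$, Lemma 4 bounds $n\lambda(\tau)^2$ times the minimax MSE below by
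$$\frac{\alpha}{\alpha+1}\sum_sP_s\,\lambda(\tau\mid s)^2\,\frac{nP_s}{\alpha+nP_s}.$$
Let $n\to\infty$ using monotone convergence, and then let $\alpha\to\infty$. □

Coarser labels show that Theorems 1 and 2 are already sharp at moderate sample sizes.

**Theorem 4.** *(a) Let $L>0$, and let $R$ and $G$ be positive integers. There is a simulation with exactly $R$ clocks, satisfying Assumptions 1 and 2 with $D=1$, such that for $n\ge\max(1,G/R)$ and every estimator,*
$$\sup_{\mathcal C}\int\lambda^2\,\mathrm E[(\tilde v-v)^2]\,d\tau\ge\frac{LR(R+G)}{9n}.$$

*(b) Let $1\le\mu\le N/3$. There is a simulation satisfying the hypotheses of Theorem 2 on $(0,1)$, with $I=6$ and $\lambda\equiv\mu$, that has the following property. For $n\ge N/\mu$, every probability measure $\rho$ on $(0,1)$, and every estimator,*
$$\sup_{\mathcal C}\int\mathrm E[(\tilde v-v)^2]\,d\rho\ge\frac cn\Big(1+\frac{\sqrt N}{\mu}\Big),$$
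*where $c>0$ is universal.*

**Proof.** We use Lemma 4 with $\alpha=2$.

(a) Start $R$ independent clocks, uniform on $(0,1/L)$, and declare each an arrival. Schedule $G-1$ entries that divide this interval into $G$ equal slots. Then $\int\lambda^2=R^2L$. A single label gives the lower bound $2R^2L/(9n)$. Labeling by slot gives $\sum_l\int\lambda_l^2=R^2L$ and $p_l\le R/G$, and hence the lower bound $2RGL/(9n)$. The larger of these is at least their average.

(b) Put $\Lambda=N/3$. Use one exponential clock of rate $\Lambda$, restarted whenever it rings, and end the run with a scheduled entry at time one. Declare each ring an arrival independently with probability $\mu/\Lambda$. Then $R-1$ is Poisson with mean $\Lambda$, so $\mathrm E[R^2]\le N^2$. A single label gives the MSE bound $2/(9n)$.

Next, label each arrival by the number $l$ of earlier rings. Then $p_l\le\mu/\Lambda$, and $\lambda_l(\tau)/\mu$ is the Poisson probability of $l$ with mean $\Lambda\tau$. By Chebyshev's inequality, this distribution puts mass at least $3/4$ on at most $5\sqrt\Lambda$ integers. The Cauchy–Schwarz inequality gives
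$$\sum_l\lambda_l(\tau)^2\ge\frac{9\mu^2}{80\sqrt\Lambda}.$$
Since $n\mu/\Lambda\ge1$, Lemma 4 gives the MSE bound $\sqrt\Lambda/(40\mu n)$. Averaging the two bounds proves (b). □

Finally, we show what is lost by discarding the trace. The construction embeds the current-status problem (Groeneboom and Wellner 1992), and the proof is Assouad's standard argument.

**Theorem 5.** *For every $n$ and every estimator $\tilde v$ based only on arrival times and outputs, there is an order-driven simulation with $L=R=D=1$, $G=2$, outputs $\pm1$, and $\lambda\equiv1$ on $(0,1)$ such that*
$$\int_0^1\mathrm E[(\tilde v-v)^2]\,d\tau\ge n^{-2/3}/96 .$$
*For the same simulation, the slide estimator has integrated MSE at most $48/n$.*

**Proof.** The only clock is uniform on $(0,1)$ and is the arrival. Let $K=\lceil n^{1/3}\rceil$ and $\omega\in\{0,1\}^K$. With probability $1/4$ each, the first decision sets a switch permanently on or permanently off. Otherwise, it picks $l$ uniformly from $\{1,\dots,K\}$ and schedules the switch to turn on at time $(3l-2+\omega_l)/(3K)$. The output is $1$ if the arrival finds the switch on, and $-1$ otherwise. Theorem 1 gives the upper bound.

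The conditional probability of output $1$ always lies in $[1/4,3/4]$. Flipping $\omega_l$ changes it by $1/(2K)$ on an interval $J_l$ of length $1/(3K)$, and nowhere else. The Kullback–Leibler divergence between the two laws of the data is therefore at most
$$n\cdot\frac1{3K}\cdot\frac{(2K)^{-2}}{3/16}\le\frac49 .$$
By Pinsker's inequality, their total variation distance is less than $1/2$.

The two functions $v$ differ by $1/K$ on $J_l$. For any estimate, the two integrated squared errors on $J_l$ thus sum to at least $1/(6K^3)$. The average of the two risks on $J_l$ is consequently at least $1/(24K^3)$. Average over $\omega$ and sum over the disjoint intervals $J_l$. Some $\omega$ has risk at least $1/(24K^2)\ge n^{-2/3}/96$. □

## 7. Error Measurement and Practical Approach

Each replication contributes one pair $(U_j,W_j)$, and these pairs are independent and identically distributed. Dependence within a replication therefore needs no special treatment.

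**Corollary 1.** *Let the outputs be bounded. Use the slide rule under Assumptions 1 and 2 at almost any $\tau$, or the warp rule under the hypotheses of Theorem 2 at any $\tau\in(a,b)$. If $\lambda(\tau)>0$, then $\sqrt n(\hat v(\tau)-v(\tau))$ converges in distribution to a centered normal variable with variance $\varsigma^2=\mathrm E[(U-vW)^2]/\lambda^2$. Moreover, almost surely,*
$$\hat\varsigma^2=\frac{n\sum_j(U_j-\hat vW_j)^2}{(\sum_jW_j)^2}\longrightarrow\varsigma^2 .$$

**Proof.** In both cases the rule is exact and $\mathrm E[W^2]<\infty$. When $\bar W>0$, we have $\hat v-v=(\bar U-v\bar W)/\bar W$. The first claim follows from the central limit theorem and Slutsky's lemma. The second follows by expanding the square and applying the strong law of large numbers. □

When $\varsigma>0$, the usual normal confidence interval is thus asymptotically valid, without undersmoothing or bootstrapping.

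**Algorithm 1** (Slide Estimator at Time $\tau$)

1. In each trace, find the last event before $\tau$ and the first event at or after $\tau$. Keep their distinct nonzero anchors.
2. For each kept anchor $r$, intersect the inequalities (2) involving $x_r$ to obtain an interval. Integrate $g_S$ over this interval to normalize $q_r$.
3. For each arrival with a kept anchor, compute $w_i(\tau)$ and $Y_i(\tau)$. Sum them to obtain $W_j$ and $U_j$.
4. Return $\hat v(\tau)$ and the standard error $\hat\varsigma/\sqrt n$.

The algorithm needs at most two one-dimensional integrals per replication, and factors of $g_S$ that do not involve $x_r$ cancel. The warp rule needs one integral per replication, which serves every $\tau\in(a,b)$. Our theorems treat these integrals as exact, and we report no numerical experiments.

## 8. Conclusions

For order-driven simulations with known input densities that satisfy Assumptions 1 and 2, conditioning on an arrival time does not reduce the Monte Carlo convergence rate. This holds in integrated error for bounded means and for entire distribution functions, whatever the logic. It also gives a precise reason to retain sample paths: arrival times and outputs alone cannot guarantee the same rate.

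Three limitations remain. Theorem 1 controls integrated error and almost every time, whereas our guarantee at every time requires the stronger hypotheses of Theorem 2. Means of unbounded outputs are not covered, although their distribution functions are. Finally, logic that inspects numerical clock values lies outside the model. Obtaining a polynomial variance bound for such logic is an open problem.
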